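# Where Does the Exponent Come From? A Short Proof for Scheduling with Fitted Joint Runtimes

Claude

*Autonomous unpublished manuscript*

## Abstract

A non-clairvoyant scheduler can learn from past executions by fitting a joint runtime distribution and acting optimally for the fit. Anonymous (2026) proved that one such method, Truncated Joint Fitting (TJF), has expected excess cost $O(h^{-1/n})$ for $n\ge3$ arbitrarily dependent tasks, given $h$ histories and a bounded second moment. We give a short, self-contained proof of that theorem, including its cases $n=1,2$ and its explicit constants. At a fixed tick, the runtime vectors that leave at least two tasks unfinished split into disjoint planar quadrants, and a plane cannot contain two disjoint quadrants. Estimation therefore reduces to two dimensions, where Doob's inequality suffices. The proof needs no chaining, virtual paths, normalized policy classes, or optimal policy for the true distribution. It also replaces a constant exponential in $n$ by a polynomial one, and shows that the runtime cap in TJF can be raised or removed.

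## 1 Introduction

In non-clairvoyant scheduling, the runtime of a task is discovered only by executing it (Motwani et al., 1994). When runtimes are dependent, executing one task also gives information about the others. Anonymous (2026) studies how to learn to use this information from $h$ recorded runtime vectors. Their method, TJF, caps the recorded runtimes and follows an optimal policy for the resulting empirical distribution. Their main result, Theorem 4 of that paper, bounds its expected excess cost by $O(h^{-1/n})$ for $n\ge3$ tasks and by $O(\sqrt{\log h/h})$ for two. The difficulty is that the policy depends on the same histories that estimate its cost.

A small example shows what limits this dependence. Run a deterministic policy on three tasks and one processor, and stop after seven ticks. Suppose task 1 has finished with runtime 2, while tasks 2 and 3 are unfinished after four ticks and one tick of execution. The runtime vectors that produce this run form the quadrant

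$$\{x_1=2,\ x_2>4,\ x_3>1\}.$$

No other input can lead the same policy, at the same tick, to the quadrant $\{x_1=2,\ x_2>3,\ x_3>2\}$. The vector $(2,5,3)$ belongs to both, and it produces only one run. So however the histories influence the policy, they select at most one quadrant of the plane $x_1=2$ at each tick. This suggests a question:

*Is it enough to control the estimation error of one quadrant per plane?*

**Our contributions.** We show that it is. After bounding idle time (Lemma 1), we reduce excess cost to the estimation error of the learned policy alone (Proposition 2). Apart from a bounded remainder, that error is a sum over ticks and planes with one quadrant in each term (Lemma 3). Doob's inequality bounds each term (Lemma 4), and Cauchy–Schwarz bounds the sum (Theorem 5).

The resulting constants are smaller than the original ones for all parameter values (Appendix A). The proof also covers the uncapped empirical distribution, which Anonymous (2026) uses in the main experiment but which their theorem does not cover.

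## 2 Related work

Several papers analyze scheduling from inexact distributions when job sizes are independent. Moseley et al. (2025) make the Gittins policy robust to prediction error. Ramakrishna et al. (2026) and Gast et al. (2026) study Gittins policies computed from samples in the M/G/1 queue. For the correlated Pandora's box problem, Chawla et al. (2020) learn from polynomially many samples by restricting to policies with a fixed probing order.

The only earlier proof we know of the theorem considered here is that of Anonymous (2026). We keep their model and algorithm, and we reuse four of their ideas:

- bounding idle time by removing needless resume–save pairs;
- subtracting total runtime from the cost;
- describing feedback by equalities and thresholds;
- applying Cauchy–Schwarz with weights matched to the second moment.

The table shows which parts of their proof are replaced.

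| Step | Anonymous (2026) | This paper |
|---|---|---|
| Policy structure | Two policy classes, a countable-state optimal policy, and tie-breaking arguments (Lemmas 6–8, Proposition 9) | One shortening argument, valid for any deterministic tie-breaking |
| Cost decomposition | Segments of virtual paths for every completed set (Lemma 15) | Two quadrants of a plane always meet |
| Estimation error | Covering numbers and chaining in each dimension up to $n$ (Lemma 16) | Doob's inequality in two dimensions |
| Summation | Over subsets of tasks, with a uniform bound for the last task (Lemma 17) | Over pairs of tasks, with a variance bound for the last task |

The probabilistic tools are classical. Proposition 2 uses the fact that an empirical optimum is optimistic on average (Mak et al., 1999). Applying Doob's inequality one coordinate at a time, as in Lemma 4, goes back to Wichura (1969) and Cairoli (1970).

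## 3 Scheduling model and learned policy

### 3.1 Problem definition

There are $n$ tasks, partitioned into $w$ nonempty workflows, with known acyclic precedence constraints and $K$ processors. Task $i$ needs $k_i\le K$ processors and $x_i\in\mathbb N=\{1,2,\dots\}$ ticks of execution. Its *age* is the number of ticks it has executed.

Once its predecessors are complete, a task may undergo a *startup*, which makes it *resident*. A resident nonpreemptible task executes in every tick until it completes. A resident preemptible task may execute, hold its processors, or undergo a *save*. A saved task keeps its age and becomes resident again through a *resume*.

Startups, saves and resumes are called *operations*. They have known integer durations, cannot be interrupted, and do not change ages. Only a startup may have duration zero, in which case it happens between ticks. A task occupies its processors while it is resident or in an operation. Let $a_{\rm op}$ be the sum of the durations of all tasks' operations, counting each kind once per task, and put

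$$D=2a_{\rm op}+1,\qquad X=X(\boldsymbol x)=\sum_i x_i .$$

The only feedback is whether a task that has just executed is now complete. A policy $\sigma$ may randomize and may use all past feedback. Each tick costs the number of workflows unfinished at its start, and $C_\sigma(\boldsymbol x)$ is the total cost, averaged over the policy's randomness.

The vector $\boldsymbol x$ has an unknown distribution $P$ with $\mathbb E_PX^2\le M$. A policy $\pi$ is learned from $h\ge1$ independent *histories* $\boldsymbol x^1,\dots,\boldsymbol x^h\sim P$. With $\mathbb E$ denoting expectation over the histories, its excess cost is

$$\Delta C=\mathbb E\,\mathbb E_PC_\pi-C_{\min},\qquad C_{\min}=\inf_\sigma\mathbb E_PC_\sigma .$$

### 3.2 Scheduling with the fitted distribution

Let $\ell=\lfloor h^{1/n}\rfloor$ and fix a cap $\kappa\in\{\ell,\ell+1,\dots,\infty\}$. Write $\bar{\boldsymbol x}$ for the vector with coordinates $\min\{x_i,\kappa\}$, and let $Q$ be the empirical distribution of $\bar{\boldsymbol x}^1,\dots,\bar{\boldsymbol x}^h$. TJF is the case $\kappa=\ell$.

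A *state* lists each task's status, age and remaining operation time. The learned policy $\pi$ follows the first of these rules that applies.

1. **Last task.** If one task remains, finish its current operation, start or resume it if necessary, and execute it to completion.
2. **Fallback.** If no vector in the support of $Q$ matches the feedback, first release the processors: finish current operations, save resident preemptible tasks, and complete resident nonpreemptible ones. Then complete the remaining tasks one at a time, taking ready tasks in index order.
3. **Planning.** Take an action that attains the minimum in the Bellman equation, breaking ties deterministically:
$$V(s)=\min_{\text{actions}}\big\{w(s)+\mathbb E_Q[V(s')\mid s,\text{action}]\big\}.$$
Here $s'$ is the next state, $w(s)$ counts unfinished workflows, and $V(s)<\infty$ is the optimal expected remaining cost under $Q$.

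Under $Q$ the fallback is never used, and the last-task rule is optimal for every runtime. Iterating the Bellman equation thus bounds the expected cost of any number of initial ticks by the initial value of $V$. Hence $\pi$ is deterministic and

$$\mathbb E_QC_\pi\le\mathbb E_QC_\sigma\qquad\text{for every policy }\sigma. \tag{1}$$

## 4 Guarantees and proofs

### 4.1 Idle time

A tick is *idle* if no task executes in it.

**Lemma 1 (Idle time).** *On every runtime vector, $\pi$ has at most $2a_{\rm op}$ consecutive idle ticks. So does the fallback, started from any state. Each of these runs therefore lasts at most $DX$ ticks and costs at most $wDX$.*

*Proof.* Call a stretch of idle ticks *tight* if some operation is in progress in each tick and no task undergoes the same kind of operation more than twice. A tight stretch has at most $2a_{\rm op}$ ticks.

Idle ticks give no feedback, so one rule governs an entire stretch. Rules 1 and 2 idle only during operations. Beyond finishing its current operation, a task needs at most one save and one startup or resume under these rules. Their stretches are therefore tight.

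Now take a stretch governed by rule 3. Some vector in the support of $Q$ produces the same run up to this point. So the stretch occurs with positive probability under $Q$, and it is finite by (1). Modify it in two steps.

- If a task is in the saved status at some moment of the stretch, leave it saved from the first such moment to the last. This only frees processors.
- Delete every tick in which no operation is now in progress.

The new stretch is legal and ends in the same state. In it, a task has at most one startup or resume and one save before being saved, and at most one resume and one save afterwards. So it is tight. If the original stretch were longer, substituting the new one and then continuing as before would lower the expected cost under $Q$, contrary to (1).

Finally, at most $X$ ticks are not idle, and each is preceded by at most $D-1$ consecutive idle ticks. □

### 4.2 From estimation error to excess cost

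Let $\Omega=\{1,\dots,\ell-1\}^n$. Capping fixes the vectors of $\Omega$ and moves no other vector into it. On $\Omega$, therefore, $Q$ agrees with the empirical distribution of the uncapped histories. For a function $f$ and a set $A$, define

$$\delta(f)=\sum_{\boldsymbol x\in\Omega}f(\boldsymbol x)\big(P(\boldsymbol x)-Q(\boldsymbol x)\big),\qquad \delta(A)=\delta(\mathbb 1_A).$$

**Proposition 2 (Cost of estimation error).** *The learned policy satisfies*

$$\Delta C\le\frac{2wDM}{\ell}+\mathbb E\,\delta(C_\pi-X).$$

*Proof.* Outside $\Omega$ we have $X\ge\ell$, so $\mathbb E_P[X\mathbb 1_{\Omega^c}]\le M/\ell$. Since $0\le C_\pi\le wDX$,

$$\mathbb E_PC_\pi\le\mathbb E_QC_\pi+\delta(C_\pi)+wDM/\ell. \tag{2}$$

Fix any policy $\sigma$. Let $\sigma'$ follow $\sigma$ until some task reaches age $\ell$, and then use the fallback. The vectors $\boldsymbol x$ and $\bar{\boldsymbol x}$ give the same feedback at ages below $\ell$, and no switch occurs when $\boldsymbol x\in\Omega$. Lemma 1 therefore gives

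$$C_{\sigma'}(\bar{\boldsymbol x})\le C_\sigma(\boldsymbol x)+wDX(\boldsymbol x)\mathbb 1_{\Omega^c}(\boldsymbol x).$$

As $\sigma'$ does not depend on the histories, (1) yields

$$\mathbb E\,\mathbb E_QC_\pi\le\mathbb E\,\mathbb E_QC_{\sigma'}=\mathbb E_PC_{\sigma'}(\bar{\boldsymbol x})\le\mathbb E_PC_\sigma+wDM/\ell .$$

Insert this into the expectation of (2), take the infimum over $\sigma$, and use $\mathbb E\,\delta(X)=0$. □

### 4.3 One quadrant per plane

Let $n\ge2$. A *plane* is a set $H\subseteq\mathbb N^n$ obtained by choosing two coordinates $i<j$ and fixing all the others. Its *quadrants* are the sets

$$U_{a,b}=\{\boldsymbol x\in H:\ x_i>a,\ x_j>b\},\qquad a,b\in\{0,1,2,\dots\}.$$

Any two quadrants of the same plane intersect.

Run $\pi$ on $\boldsymbol x$. If at least two tasks are unfinished at the start of tick $t$, let $g_t(\boldsymbol x)$ be the cost of that tick minus the number of tasks executing in it. Otherwise let $g_t(\boldsymbol x)=0$. Both counts lie in $[0,n]$, so $|g_t|\le n$. When only one task remains, the same difference is 1 in an idle tick and 0 in any other tick. By rule 1 and Lemma 1,

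$$C_\pi-X=\sum_{t\ge1}g_t+R,\qquad 0\le R\le D, \tag{3}$$

where $R$ counts the idle ticks in which only one task remains.

**Lemma 3 (Slicing).** *For each $t$, we can write $g_t=\sum_U\gamma_U\mathbb 1_U$, where $|\gamma_U|\le n$ and the sets $U$ are quadrants of distinct planes, each contained in $\{X\ge\lceil t/D\rceil\}$.*

*Proof.* Partition $\mathbb N^n$ according to the actions and feedback of the first $t-1$ ticks. Suppose that on $\boldsymbol x$ these ticks complete the tasks in $I$ and leave the others with ages $a_i$. Since $\pi$ is deterministic, induction on ticks shows that the class of $\boldsymbol x$ is

$$\{\boldsymbol x':\ x'_i=x_i\text{ for }i\in I,\quad x'_i>a_i\text{ for }i\notin I\}.$$

The function $g_t$ is constant on each class. In a class where it is nonzero, choose two unfinished tasks. Fixing the other coordinates in all possible ways cuts the class into quadrants.

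The quadrants obtained from all these classes are pairwise disjoint, so no two belong to the same plane. On each of them the run lasts at least $t$ ticks, so $DX\ge t$ by Lemma 1. □

To bound the error of a quadrant, we use two textbook inequalities.

- *Symmetrization* (van der Vaart & Wellner, 1996, Lemma 2.3.1). For a finite family of sets $B$ and uniform signs $\varepsilon_k$, independent of each other and of the histories,
$$\mathbb E\max_B\Big|P(B)-\frac1h\sum_k\mathbb 1_B(\boldsymbol x^k)\Big|\le\frac2h\,\mathbb E\max_B\Big|\sum_k\varepsilon_k\mathbb 1_B(\boldsymbol x^k)\Big|.$$
- *Doob's inequality* (Durrett, 2019, Section 4.4). A nonnegative submartingale $Y_1,\dots,Y_r$ satisfies $\mathbb E\max_kY_k^2\le4\,\mathbb EY_r^2$.

**Lemma 4 (Quadrant error).** *For a plane $H$ and an integer $m$, let $Z_{H,m}$ be the maximum of $|\delta(U\cap\{X\ge m\})|$ over the quadrants $U$ of $H$. Then*

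$$\mathbb EZ_{H,m}\le8\sqrt{P(H\cap\{X\ge m\})/h}.$$

*Proof.* For $0\le a,b<\ell$, let $S_{a,b}$ be the sum of the signs $\varepsilon_k$ of the histories in $U_{a,b}\cap\{X\ge m\}\cap\Omega$. Condition on the histories, and reveal the signs in decreasing order of $x_i^k$. As $a$ decreases, each $S_{a,b}$ is a martingale, so $\max_b|S_{a,b}|$ is a submartingale. Revealing the signs in decreasing order of $x_j^k$ instead makes $|S_{0,b}|$ a submartingale as $b$ decreases. Applying Doob's inequality twice and averaging over the histories gives

$$\mathbb E\max_{a,b}S_{a,b}^2\le4\,\mathbb E\max_bS_{0,b}^2\le16\,\mathbb ES_{0,0}^2\le16h\,P(H\cap\{X\ge m\}).$$

Take square roots and apply Jensen's inequality and symmetrization. □

### 4.4 The finite-history guarantee

**Theorem 5 (Arbitrary dependence).** *Let $\mathbb E_PX^2\le M$ and $h\ge1$. For TJF, and for every larger cap including $\kappa=\infty$,*

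$$\Delta C\le D\Big[4wM+6n^{7/2}\sqrt M\Big]h^{-1/n}\qquad(n\ge3),$$

$$\Delta C\le D\Big[4wM+32\sqrt{M\{1+\log(2\sqrt h)\}}\Big]h^{-1/2}\qquad(n=2).$$

*If $n=1$, the excess cost is zero.*

*Proof.* For $n=1$, the last-task rule is optimal for every runtime. Let $n\ge2$. Below, $y$ ranges over $\{1,\dots,\ell\}^{n-2}$ and $m$ over $\{1,\dots,n\ell\}$. Write $|y|$ for the sum of the coordinates of $y$, which is zero when $n=2$. We bound both parts of (3) in terms of

$$L=\sum_{y,m}\frac1{\max\{m,|y|\}}.$$

*The ticks.* By Lemma 3, $|\delta(g_t)|\le n\sum_HZ_{H,\lceil t/D\rceil}$. The right side no longer involves $\pi$. Each value of $\lceil t/D\rceil$ arises from $D$ ticks, and values above $n\ell$ contribute nothing.

Fix $i<j$, and let $H_y$ be the plane whose other coordinates equal $y$. These include all planes for this pair that meet $\Omega$. Put $p_{y,m}=P(H_y\cap\{X\ge m\})$. A vector $\boldsymbol x$ lies in at most $X$ of these events, and $\max\{m,|y|\}\le X$ for each of them. Hence

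$$\sum_{y,m}\max\{m,|y|\}\,p_{y,m}\le\mathbb E_PX^2\le M,$$

and Cauchy–Schwarz gives $\sum_{y,m}\sqrt{p_{y,m}}\le\sqrt{ML}$. Applying Lemma 4 and summing over pairs,

$$\mathbb E\sum_t|\delta(g_t)|\le8nD\binom n2\sqrt{ML/h}. \tag{4}$$

*The remainder.* For $\boldsymbol x\in\Omega$, the binomial variance gives $\mathbb E|P(\boldsymbol x)-Q(\boldsymbol x)|\le\sqrt{P(\boldsymbol x)/h}$. Writing $\boldsymbol x=(y,m,v)$ and using $\sum_{v\ge1}(|y|+m+v)^{-2}\le(|y|+m)^{-1}$ shows that $\sum_\Omega X^{-2}\le L$. By Cauchy–Schwarz,

$$\mathbb E|\delta(R)|\le\frac D{\sqrt h}\Big(\sum_\Omega X^2P(\boldsymbol x)\Big)^{1/2}\Big(\sum_\Omega X^{-2}\Big)^{1/2}\le D\sqrt{ML/h}. \tag{5}$$

*The total.* Since $8n\binom n2+1\le4n^3$, Proposition 2 and (3)–(5) give

$$\Delta C\le\frac{2wDM}{\ell}+4n^3D\sqrt{ML/h}.$$

For $n=2$, $L$ is a harmonic sum and is at most $1+\log(2\ell)$. For $n\ge3$, use $|y|\ge y_1$. For each $r\le n\ell$, fewer than $2r$ pairs $(m,y_1)$ have maximum $r$, so $L\le\ell^{n-3}\cdot2n\ell=2n\ell^{n-2}$. Both claims now follow from $h^{1/n}/2\le\ell\le h^{1/n}$ and $4\sqrt2<6$. □

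### 4.5 The matching exponent

A separate result of Anonymous (2026), their Theorem 5, shows that the exponent cannot be improved. Its proof is already short. We recall their construction, with minor changes of parameters, and claim no simplification of it.

**Theorem 6 (Anonymous, 2026).** *For each $n\ge3$, there is an instance with three workflows and two processors with the following property. For every $h\ge1$ and every possibly randomized learner, some $P$ with $\mathbb E_PX^2\le n^2+2(n+1)^2$ forces $\Delta C\ge1/(16h^{1/n})$.*

*Proof.* One workflow is a chain of $n-2$ tasks. It precedes two preemptible single-task workflows, each of which needs both processors. Startups take no time, and saves and resumes take one tick.

Let $u=\lceil h^{1/n}\rceil$. Give each chain vector $y\in\{2,\dots,u+1\}^{n-2}$ probability $1/(2u^n)$. A fair coin, tossed once and independently for each $y$, assigns it the final runtimes $(u,2u)$ or $(2u,u)$. Put the remaining mass on the all-ones vector. Then $\mathbb E_PX^2\le n^2+(2nu)^2/(2u^2)=3n^2$.

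A policy that knows $P$ runs the chain and then the shorter final task, which is optimal on every vector. After a chain vector $y$, its last two completion times sum to $4u$, measured from the end of the chain.

Each $y$ is absent from the histories with probability at least $1-h/(2u^n)\ge1/2$. In that case, the learner's first final task to reach age $u$ is the longer one with probability $1/2$. Its two completion times then sum to at least $2u+3u$, an excess of $u$. Averaged over the coins, $\Delta C$ is therefore at least

$$\frac{u^{n-2}}{2u^n}\cdot\frac u4=\frac1{8u}\ge\frac1{16h^{1/n}}.$$

Some outcome of the coins gives at least this average. □

## 5 Conclusion

Once total runtime is subtracted, the cost of the learned policy is, up to a bounded remainder, a sum over ticks with two or more unfinished tasks. Each such tick selects at most one quadrant in each of $O(\ell^{n-2})$ relevant planes. For $n\ge3$, this gives an estimation error of order $\sqrt{\ell^{n-2}/h}$, while runtimes of at least $\ell$ contribute order $1/\ell$. The two balance at $\ell=h^{1/n}$. This cutoff is needed only in the analysis, so the scheduler need not cap its histories. As in the original theorem, planning is exact and its computation time is not charged.

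## A Comparison with the original constants

Put $B=8\{w(4a_{\rm op}+1)+1\}$. For $\kappa=\ell$, Theorem 4 of Anonymous (2026) states that $\Delta C=0$ when $n=1$, and that

$$\Delta C\le\big[BM+2c\sqrt M\big]h^{-1/n}\qquad(n\ge3),$$

$$\Delta C\le\Big[BM+2c\sqrt{M\{1+\log(2\sqrt h+1)\}}\Big]h^{-1/2}\qquad(n=2).$$

Its constants are

$$c=\begin{cases}D(w+n)\Big[\sqrt{n+1}\displaystyle\sum_{k=2}^n\binom nkc_k+\sqrt2\,nc_1\Big],&n\ge3,\\[2mm] D(w+2)\big(c_2+2\sqrt2\,c_1\big),&n=2,\end{cases}$$

$$c_k=6\sum_{m\ge1}2^{-m}\sqrt{2\log2+4k\log(k+1)+4km\log4}.$$

We have $4wD\le B$. Also $c_2>18$, because $8\log4>9$. For $n\ge3$, keeping only the term $k=2$ and using $\binom n2\ge n^2/4$ gives $2c\ge9Dn^{7/2}>6Dn^{7/2}$. For $n=2$, we have $2c\ge108D>32D$. Our Theorem 5 therefore implies the original bounds term by term.
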